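# A SHORT PROOF THAT MODIFIED COMPLETE EXPECTED IMPROVEMENT ATTAINS THE RATE-OPTIMAL ALLOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Modified complete expected improvement (mCEI) is a tuning-free sampling rule for ranking and selection. Chen and Ryzhov showed that, for independent normal observations with known variances, its sampling proportions almost surely satisfy the optimality conditions of Glynn and Juneja in the limit. We give a short, self-contained proof of this result. The best alternative is assumed to be unique, while the other values may be tied. The main step is to show that the sampling ratios of all the suboptimal alternatives approach their upper limits along one common sequence of times. Both optimality conditions follow together from this fact.

## 1 INTRODUCTION

In ranking and selection (R&S), a simulation budget is divided among finitely many alternatives in order to find the one with the largest mean. For budgets divided in fixed proportions, Glynn and Juneja (2004) found the proportions that make the probability of incorrect selection decay fastest. These depend on the unknown means, so one asks whether a simple sequential rule can learn them.

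The expected improvement rule of Jones, Schonlau, and Welch (1998) does not (Ryzhov 2016). Chen and Ryzhov (2017) therefore took the complete expected improvement (CEI) criterion of Salemi, Nelson, and Staum (2014) and added a test that decides when to sample the current best alternative. Their main result is that this procedure, mCEI, meets both optimality conditions in the limit, almost surely. The setting is independent normal sampling with known variances and a unique best alternative.

The argument they outline first replaces the sample means by the true means. It then bounds the number of samples given to the best alternative between consecutive samples of another, and estimates how far each such sample moves a ratio of log-criteria. The full treatment is in Chen and Ryzhov (2019), and Chen and Ryzhov (2023) study a related balancing rule for other distributions.

Two other techniques have been used for similar procedures. Bandyopadhyay, Juneja, and Agrawal (2024) analyze a balancing rule with forced exploration by constructing a fluid limit and showing that the rule stays near it. Closer to our work is the "overshoot" argument for top-two methods (Russo 2020; Qin, Klabjan, and Russo 2017; Jourdan et al. 2022). It starts from the optimal allocation and shows that an alternative exceeding its share by a fixed margin is essentially no longer sampled. You et al. (2023) and Jourdan, Degenne, and Kaufmann (2023) adapt it to tuning-free rules, using ratios of sample counts and a separate estimate for the sum-of-squares balance condition. These papers also bound expected sample complexity, which we do not attempt.

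From the overshoot argument we borrow the use of ratios, and the idea that upper bounds on the ratios combine with the balance condition to force convergence. The step that we have not seen elsewhere is to compare the ratios with *their own upper limits*, rather than with the optimal allocation. One chain of inequalities, (12) below, then does the main work. We need no prior knowledge that the optimality conditions have a solution, no preliminary proof that the counts grow linearly, no count of samples between visits, and no rate of convergence for the sample means. Consistency is proved here as well, so the only outside results used are two classical facts about i.i.d. averages.

## 2 PRELIMINARIES

There are $M\ge 2$ alternatives with fixed unknown values $\mu_x$ and known variances $\lambda_x^2>0$. The maximizer $x_*$ of $\mu_x$ is unique, and nothing else is assumed about the values. The $k$th replication of alternative $x$ returns $Y_{x,k}\sim\mathcal N(\mu_x,\lambda_x^2)$, and all of these variables are independent. Write $\bar Y_{x,k}$ for the average of $Y_{x,1},\dots,Y_{x,k}$.

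Let $x^n$ be the alternative sampled at time $n=0,1,\dots$, let $N_x^n$ count the times $m<n$ with $x^m=x$, and put $\alpha_x^n=N_x^n/n$. The sample mean and its standard error are

$$\theta_x^n=\bar Y_{x,N_x^n},\qquad \sigma_x^n=\frac{\lambda_x}{\sqrt{N_x^n}}. \tag{1}$$

While $N_x^n=0$, we keep $\theta_x^n$ at an arbitrary initial value and set $\sigma_x^n=\infty$. The *leader* $x_*^n$ is a maximizer of $\theta_x^n$. Ties in any maximization may be broken arbitrarily.

With probability one, every $x$ satisfies

$$\bar Y_{x,k}\to\mu_x,\qquad\text{and}\qquad \bar Y_{x,k}<\mu_x\ \text{ for infinitely many }k. \tag{2}$$

The first property is the strong law of large numbers. The second follows from the law of the iterated logarithm (Hartman and Wintner 1941), by which $\liminf_k\sqrt{k/(2\log\log k)}\,(\bar Y_{x,k}-\mu_x)=-\lambda_x$ almost surely. All of our proofs are deterministic arguments on a fixed sample path satisfying (2).

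For a vector $\alpha$ of positive proportions summing to one, the optimality conditions of Glynn and Juneja (2004) read

$$\left(\frac{\alpha_{x_*}}{\lambda_{x_*}}\right)^2=\sum_{x\ne x_*}\left(\frac{\alpha_x}{\lambda_x}\right)^2, \tag{3}$$

$$\frac{(\mu_x-\mu_{x_*})^2}{\lambda_x^2/\alpha_x+\lambda_{x_*}^2/\alpha_{x_*}}\quad\text{has the same value for all }x\ne x_*. \tag{4}$$

## 3 ALGORITHM AND MAIN RESULTS

In Section 3.1 we recall mCEI and prove that it samples every alternative infinitely often. In Section 3.2 we prove the limiting forms of (3) and (4). Theorems 1–3 are numbered as in Chen and Ryzhov (2017).

### 3.1 Complete Expected Improvement

For $x\ne x_*^n$, put $d_x^n=|\theta_x^n-\theta_{x_*^n}^n|$ and $s_x^n=\sqrt{(\sigma_x^n)^2+(\sigma_{x_*^n}^n)^2}$. The CEI criterion is

$$v_x^n=s_x^n\,f\left(-\frac{d_x^n}{s_x^n}\right),\qquad f(z)=z\Phi(z)+\phi(z), \tag{5}$$

where $\phi$ and $\Phi$ are the standard normal density and distribution function. If $s_x^n=\infty$, then $v_x^n=\infty$.

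**The mCEI procedure.** At time $n$, sample the leader if

$$\left(\frac{N_{x_*^n}^n}{\lambda_{x_*^n}}\right)^2<\sum_{x\ne x_*^n}\left(\frac{N_x^n}{\lambda_x}\right)^2. \tag{6}$$

Otherwise, sample an alternative $x\ne x_*^n$ with the largest $v_x^n$.

We need only one estimate of the criterion. For $z\ge0$,

$$f(-z)=\phi(z)-z\Phi(-z)=\int_0^\infty u\,\phi(z+u)\,du.$$

The middle expression is at most $\phi(z)$, and the integral over $[0,1]$ alone is at least $\phi(z+1)/2$. Hence, whenever $s_x^n$ is finite,

$$\frac{s_x^n}{2}\,\phi\left(\frac{d_x^n}{s_x^n}+1\right)\le v_x^n\le s_x^n\,\phi\left(\frac{d_x^n}{s_x^n}\right). \tag{7}$$

The first two paragraphs of the next proof follow Chen and Ryzhov (2017). The third rules out the possibility that (6) holds forever, which needs an argument when suboptimal values are tied (see Section 4).

**Theorem 1** (Consistency.) In the model of Section 2, mCEI almost surely samples every alternative infinitely often.

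*Proof.* Let $A\neq\emptyset$ be the set of alternatives sampled infinitely often, so that $x^n\in A$ for all large $n$. Suppose that some $y$ lies outside $A$. The counts in $A$ diverge and the others are bounded, so at a large time a leader outside $A$ would satisfy (6) and be sampled. Therefore $x_*^n\in A$ for all large $n$.

By the upper bound in (7), the criteria of the non-leaders in $A$ tend to zero. On the other hand, $s_y^n\ge\sigma_y^n$ is bounded away from zero, and $d_y^n$ is bounded because every sample mean converges. By the lower bound in (7), $v_y^n$ is bounded away from zero. If (6) failed at a large time, mCEI would thus sample outside $A$. So there is a time $K$ such that (6) holds and $x^n=x_*^n\in A$ for all $n\ge K$.

It follows that $|A|\ge2$, since otherwise the left side of (6) would diverge while the right side stayed bounded. For $n\ge K$, the minimum $\ell^n=\min_{x\in A}\theta_x^n$ is therefore attained by a non-leader. That alternative is not sampled at time $n$, so $\ell^{n+1}\le\ell^n$. Also $\ell^n\to\mu_a$, where $a$ has the smallest value in $A$. Hence $\theta_a^n\ge\ell^n\ge\mu_a$ for all $n\ge K$. Since $N_a^n$ runs through all large integers, this contradicts the second part of (2). □

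### 3.2 Main Results and Proof

For $x\ne x_*$, define

$$t_x^n=\frac{(\mu_x-\mu_{x_*})^2}{\lambda_x^2/N_x^n+\lambda_{x_*}^2/N_{x_*}^n}.$$

**Theorem 2** (First optimality condition.) In the model of Section 2, mCEI almost surely satisfies

$$\left(\frac{\alpha_{x_*}^n}{\lambda_{x_*}}\right)^2-\sum_{x\ne x_*}\left(\frac{\alpha_x^n}{\lambda_x}\right)^2\to0.$$

**Theorem 3** (Second optimality condition.) In the model of Section 2, mCEI almost surely satisfies $t_x^n/t_y^n\to1$ for all $x,y\ne x_*$.

We prove the two theorems together. The only preparation is the familiar device of looking back to the last time an alternative was sampled.

**Lemma 1** If $x$ is sampled infinitely often, and $D^n$ is nondecreasing with $D^n\to\infty$, then

$$\limsup_{n\to\infty}\frac{N_x^n}{D^n}=\limsup_{n\to\infty,\ x^n=x}\frac{N_x^n}{D^n}.$$

*Proof.* Let $m$ be the last time before $n$ with $x^m=x$. Then $N_x^n/D^n\le N_x^m/D^m+1/D^m$, and $m\to\infty$ as $n\to\infty$. This gives "$\le$", and the reverse inequality holds for any subsequence. □

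*Proof of Theorems 2 and 3.* By Theorem 1 and (2), $\theta_x^n\to\mu_x$ for every $x$. We consider only times late enough that all counts are positive and $x_*^n=x_*$.

*Step 1: The procedure in terms of ratios.* For $x\ne x_*$, let

$$r_x^n=\frac{N_x^n/\lambda_x}{N_{x_*}^n/\lambda_{x_*}},\qquad g_x(r)=\frac{(\mu_x-\mu_{x_*})^2\,r}{\lambda_{x_*}(\lambda_x+\lambda_{x_*}r)},\qquad\text{so that}\qquad t_x^n=N_{x_*}^n\,g_x(r_x^n). \tag{8}$$

Each $g_x$ is continuous and strictly increasing on $[0,\infty)$, with $g_x(0)=0$. Write $r^n=(r_x^n)_{x\ne x_*}$, and let $\|\cdot\|$ be the Euclidean norm. Test (6) says that

$$x^n=x_*\quad\text{if and only if}\quad\|r^n\|>1. \tag{9}$$

Since $s_x^n\to0$ and $d_x^n\to\mu_{x_*}-\mu_x>0$, taking logarithms in (7) gives

$$-2\log v_x^n=\left(\frac{d_x^n}{s_x^n}\right)^2+O\left(\frac1{s_x^n}\right)=(1+o(1))\,t_x^n=(1+o(1))\,N_{x_*}^n\,g_x(r_x^n). \tag{10}$$

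*Step 2: Two uses of Lemma 1.* For $x\ne x_*$, define $\rho_x=\limsup_n r_x^n$. Lemma 1 with $D^n=\lambda_xN_{x_*}^n/\lambda_{x_*}$ shows that $r_x^n\to\rho_x$ along some sequence of times at which $x$ is sampled. At those times $\|r^n\|\le1$ by (9). In particular $\rho_x\le1$, so the sequence $(r^n)$ is bounded.

Next, apply Lemma 1 to $x_*$ with $D^n=\lambda_{x_*}\big(\sum_{x\ne x_*}(N_x^n/\lambda_x)^2\big)^{1/2}$. Here $N_{x_*}^n/D^n=1/\|r^n\|$, which by (9) is below $1$ whenever $x_*$ is sampled. Hence

$$\liminf_{n\to\infty}\|r^n\|\ge1. \tag{11}$$

*Step 3: All ratios peak together.* Choose $x\ne x_*$ to maximize $g_x(\rho_x)$, and call the maximum $c$. Take the sampling times of $x$ found in Step 2, and pass to a subsequence along which $r^n$ converges to a vector $q$. Then $\|q\|\le1$, $q_x=\rho_x$, and $q_y\le\rho_y$ for every $y\ne x_*$.

At these times $-2\log v_x^n\le-2\log v_y^n$, because $x$ is the alternative chosen. Dividing by $N_{x_*}^n$ and using (10), we obtain $g_x(q_x)\le g_y(q_y)$ in the limit. Therefore

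$$c=g_x(q_x)\le g_y(q_y)\le g_y(\rho_y)\le c\qquad\text{for all }y\ne x_*. \tag{12}$$

Equality holds throughout. Thus $g_y(\rho_y)=c$ for every $y\neq x_*$, and strict monotonicity gives $q=\rho$. In particular, $\|\rho\|\le1$.

*Step 4: Convergence.* Any limit point $p$ of $(r^n)$ satisfies $0\le p\le\rho$ in each coordinate. By (11) and Step 3, $1\le\|p\|\le\|\rho\|\le1$, which forces $p=\rho$. So $r^n\to\rho$ and $\|\rho\|=1$. Since $\rho\ne0$, we also have $c>0$.

The expression in Theorem 2 equals $(\alpha_{x_*}^n/\lambda_{x_*})^2(1-\|r^n\|^2)$, which tends to zero. By (8), $t_x^n/t_y^n=g_x(r_x^n)/g_y(r_y^n)\to c/c=1$ for all $x,y\ne x_*$, which is Theorem 3. □

The proof also gives convergence of the proportions themselves.

**Corollary 1** In the model of Section 2, conditions (3)–(4) have exactly one solution $\alpha^*$ among positive vectors summing to one. Under mCEI, $\alpha^n\to\alpha^*$ almost surely.

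*Proof.* Such vectors $\alpha$ correspond bijectively, and continuously in both directions, to positive vectors $r$ through $r_x=(\alpha_x/\lambda_x)/(\alpha_{x_*}/\lambda_{x_*})$. Conditions (3)–(4) say that $\|r\|=1$ and that the numbers $g_x(r_x)$ share a common value. Raising that value raises every $r_x$, so there is at most one solution. The limit $\rho$ of $r^n$ is a solution, and it is positive because $c>0$. □

## 4 EXAMPLE

The second property in (2) was used only once, at the end of the proof of Theorem 1. A small example shows that convergence of the averages alone would not suffice there.

Take $\mu=(1,0,0)$, $\lambda=(1,1,1)$ and $\theta^0=(0,0,0)$. Let alternative 1 return $-1,1,1,\dots$, and let alternatives 2 and 3 each return $1,0,0,\dots$. All three running averages converge to the true values.

With suitable tie-breaking, mCEI begins by sampling 1, 2 and 3 in that order. Afterwards, as long as alternative 1 is not sampled again, the sample means are $(-1,\,1/N_2^n,\,1/N_3^n)$. The leader is then a least-sampled member of $\{2,3\}$, and (6) reads

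$$\min(N_2^n,N_3^n)^2<1+\max(N_2^n,N_3^n)^2.$$

This always holds, so the best alternative never receives a second sample. By Theorem 1, such behavior has probability zero under normal sampling.

## 5 CONCLUSION

For independent normal observations with known variances and a unique best alternative, both limiting optimality conditions for mCEI follow from one comparison of upper limits. The CEI formula enters only through the bounds (7), and the observations enter only through (2). The same proof therefore covers any i.i.d. streams with means $\mu_x$ and variances $\lambda_x^2$, although (3)–(4) need not describe the best allocation for non-normal streams.

Like the theorems of Chen and Ryzhov (2017), our statements concern the sampling proportions. They do not assert that the error probability of the adaptive procedure has the optimal static exponent. Li and Wan (2026) show that convergence to the optimal proportions does not imply this in general.
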